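\documentclass[conference, final, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\eGS}{\varepsilon_\mathrm{GS}}
\newcommand{\nin}{n^\mathrm{i}}
\newcommand{\din}{d^\mathrm{i}}
\newcommand{\Rin}{R^\mathrm{i}}
\newcommand{\Pin}{P^\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Algebraic Threshold Erasing: Asymptotically, Random Errors Cost Reed--Solomon Decoders No~More Than Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
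The {\em Bounded Minimum Distance (BMD)} and {\em Guruswami--Sudan (GS)} decoders of {\em Reed--Solomon (RS)} codes pay more for an error than for an erasure. We consider received words which contain erasures, errors with independent random values, and arbitrary errors that do not depend on those values. For every fixed $\sigma>0$ and every RS code of sufficiently large length $n$ over any finite field, we give a deterministic erasing rule which runs in quasi--linear time. If the number of correct symbols exceeds the code dimension by at least $\sigma n$, the rule erases fewer than $\sigma n$ of them. If each value of a random error has probability below a constant depending on $\sigma$, the rule erases all but $\sigma n$ random errors, except with exponentially small probability. Nothing else is assumed about the arbitrary errors. Up to the slack $\sigma n$, every error/erasure decoder can thus correct random errors at the price of erasures and keep its capability for arbitrary errors. In particular, the GS radius holds with random errors counted as erasures, and one BMD trial approaches the optimal tradeoff for unique decoding. The results are asymptotic, and the constants are very large.
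\end{abstract}

\section{Introduction}\label{sec:intro}

{\em Generalized Minimum Distance} decoding \cite{forney:1966} and its threshold version \cite{blokh_zyablov:1982} rest on the fact that an algebraic decoder handles an erasure more cheaply than an error. The ratio of the two prices is the {\em error/erasure tradeoff factor} $\lambda$. For a {\em Reed--Solomon (RS)} code, a {\em Bounded Minimum Distance (BMD)} decoder has $\lambda=2$, and the {\em Guruswami--Sudan (GS)} list decoder \cite{guruswami_sudan:1999} has a non--constant factor $1<\lambda\leq 2$. Senger, Sidorenko, Bossert, and Zyablov \cite{senger:2011} optimized the erasing thresholds of multi--trial decoding for a given $\lambda$. Their outer code is an RS code over $\F_{2^m}$, and their reliabilities come from an inner decoder. The ideal which all such schemes try to approximate is a genie that erases the errors caused by the noise and nothing else.

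We show that, for long codes, an almost perfect genie can be computed from the received symbols alone. This remains true when the word also contains errors whose positions and values were fixed by an adversary, no matter how many, as long as the number of correct symbols exceeds the code dimension by a fixed fraction of the length. The adversarial errors may be so numerous that no efficient decoder is known for them. The random errors are then located without the codeword being found.

The obvious alternative is to treat all errors as adversarial and to use a stronger list decoder. Over prime fields this has recently become possible. Brakensiek, Chen, Putterman, Zhang, and Zheng \cite{bcpzz:2026} and Jeronimo \cite{jeronimo:2026} list decode RS codes up to capacity by interpolation with {\em hidden derivatives}, see also \cite{hks:2026}. The running time is a polynomial whose degree depends on the gap to capacity. These decoders need large characteristic, and the restriction cannot be removed. Full--length RS codes in fixed characteristic can have superpolynomial lists at constant rate \cite{zhu:2026, agg:2026}, in some cases essentially from the GS radius on \cite{agg:2026}. For general RS codes over $\F_{2^m}$, the natural target is therefore the GS radius for the adversarial errors together with $\lambda=1$ for the random ones. Corollary~\ref{cor:GS} reaches this target up to an arbitrarily small fraction of the length.

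Random errors beyond the GS radius have long been studied for {\em Interleaved Reed--Solomon (IRS)} codes \cite{bky:2003, coppersmith_sudan:2003, ssb:2009}. The work closest to ours is that of Brakensiek, Chen, Dhar, and Zhang \cite{bcdz:2025}, who introduced the mixture of random and adversarial errors as the {\em semi--adversarial} model. Building on \cite{rudra_uurtamo:2010}, they determined its limit for unique decoding. They approach this limit in quasi--linear time for IRS, folded RS, and multiplicity codes with a large interleaving, folding, or multiplicity parameter. For a plain RS code, their guarantee is that of BMD decoding. We approach the limit for every sufficiently long RS code, and we also cover list decoding beyond it.

Our erasing rule maintains a linear space of differential equations. The {\em reliability value} of a symbol measures how many linear conditions are needed to interpolate through it modulo this space. Symbols above a threshold are kept, and the others are used to produce new equations. Several ingredients are borrowed. The derivative variables, the bounds on degree and weight, and the backward Taylor sum in Lemma~\ref{lemma:small} come from \cite{bcpzz:2026}. The idea of locating random errors through linear dependencies among interpolation conditions is due to Coppersmith and Sudan \cite{coppersmith_sudan:2003}. The probability estimate is a compression argument in the spirit of \cite{littlestone_warmuth:1986}. What we add is a way to count interpolation conditions modulo an {\em arbitrary} space of equations, and a choice of new equations which is insensitive to any small set of received symbols. No differential equation is ever solved, which is why the characteristic plays no role.

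Section~\ref{sec:model} fixes the error model. Section~\ref{sec:reliability} defines the reliability values and shows that only few symbols can exceed the threshold at any position. The erasing rule and the main theorem follow in Section~\ref{sec:erasing}, its complexity in Section~\ref{sec:complexity}. Section~\ref{sec:consequences} applies the theorem to BMD and GS decoding and to concatenated codes. Section~\ref{sec:conclusions} lists what remains open.

\section{Error/Erasure Decoding with Two Kinds of~Errors}\label{sec:model}

Let $\F$ be a finite field and let $\alpha_1, \ldots, \alpha_n\in\F$ be distinct. The RS code of dimension $k$, $2\leq k\leq n$, consists of the words $(f(\alpha_1), \ldots, f(\alpha_n))$ with $f\in\F[X]$ and $\deg f<k$. Its minimum distance is $d:=n-k+1$. We identify a codeword with its polynomial $f$.

The input of the erasing rule consists of {\em lists} $L_1, \ldots, L_n\subseteq\F$ of size at most $\ell$. A codeword $f$ {\em agrees} with the input at position $j$ if $f(\alpha_j)\in L_j$. The output consists of sublists $\Lhat_j\subseteq L_j$, and the elements of $L_j\setminus\Lhat_j$ are said to be {\em erased}. If the lists are random, we call a value $a\in\F$ {\em $\eta$--rare at position $j$} if
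\begin{equation*}
  \Pr(a\in L_j)\leq\eta.
\end{equation*}
We will assume that the lists at different positions are independent. Their distributions are otherwise unrestricted, they may differ from each other, and the decoder does not know them.

Hard decisions correspond to $\ell=1$. Here the transmitted codeword $f$ is fixed, $L_j$ contains the received symbol, and an erasure is an empty list. We call an error {\em random} if the received symbol is $\eta$--rare at its position, and {\em arbitrary} otherwise. We denote by
\begin{itemize}
  \item $\tau$ the number of erasures,
  \item $\omega$ the number of random errors,
  \item $\varepsilon$ the number of arbitrary errors.
\end{itemize}
In the model of \cite{bcdz:2025}, an adversary who knows $f$ selects the error positions and fixes the symbols at some of them. The remaining error positions then receive independent uniform symbols. Since constants are independent random variables, this is a special case with $\eta=1/|\F|$. What independence excludes is an adversary who reacts to the values of the random errors.

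The classical decoders do not distinguish the two kinds of errors. BMD decoding requires $2(\varepsilon+\omega)+\tau\leq d-1$. GS decoding with large multiplicity requires $\varepsilon+\omega<\eGS(\tau)$, where
\begin{equation*}
  \eGS(\tau):=n-\tau-\sqrt{(k-1)(n-\tau)}.
\end{equation*}
Our aim is to move $\omega$ from the errors to the erasures in both conditions.

\section{Algebraic Reliability Values}\label{sec:reliability}

Fix a list size $\ell\geq 1$ and a {\em slack} $0<\sigma\leq 1$ such that $1/\sigma$ is an integer. We define the {\em threshold} $T$ and four auxiliary constants by
\begin{gather*}
  T:=\frac{\sigma}{8\ell},\qquad
  s:=\left\lceil\log_2\frac{2}{T}\right\rceil,\\
  h:=\left\lceil\frac{\exp(1+12s/\sigma^2)}{T}\right\rceil,\qquad
  x:=sh,\qquad
  \theta:=\frac{h}{h+1}.
\end{gather*}
From $2\leq\theta^{-h}\leq\exp(1)$ we obtain
\begin{equation}\label{eqn:theta}
  \theta^{x}\leq\frac{T}{2}
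  \qquad\text{and}\qquad
  \theta^{-h-12x/\sigma^2}\leq hT.
\end{equation}

Let $\K:=\F(X)$ and $\cR:=\K[Y_0, Y_1, \ldots]$. For $Q\in\cR$ and $f\in\F[X]$, we write $Q[f]\in\K$ for the result of substituting the $i$--th Hasse derivative $f^{(i)}$ for $Y_i$, for all $i$. The monomial $\prod_i Y_i^{b_i}$ has {\em degree} $\sum_i b_i$ and {\em weight} $\sum_i i\,b_i$. For integers $B$ and $W$, consider the monomials of degree at most $B$ and weight at most $W$. We denote their $\K$--span by $\cP(B, W)$ and their $\F[X]$--span by $\cA(B, W)$. Both are zero if $B$ or $W$ is negative.

The number of partitions of $W$ is $\exp(O(\sqrt{W}))$. Hence $\dim_\K\cP(B, W)$ grows subexponentially in $B+W$, and there is a positive integer $N$, depending only on $\sigma$ and $\ell$, with
\begin{equation}\label{eqn:N}
  \theta^{B+W}\dim_\K\cP(B, W)<1\quad\text{whenever } B+W>N.
\end{equation}
We put $M:=\dim_\K\cP(N, N)$.

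For the rest of this section, let $\cI\subseteq\cP(N, N)$ be any $\K$--subspace with $1\notin\cI$. It does not have to be related to an ideal. Let
\begin{equation*}
  \rho(B, W):=\dim_\K\bigl((\cP(B, W)+\cI)/\cI\bigr).
\end{equation*}
We have $\rho(0, 0)=1$. By (\ref{eqn:N}), the function $\theta^{B+W}\rho(B, W)$ therefore attains its maximum over all pairs of integers at some $B, W\geq 0$ with $B+W\leq N$. From now on $(B, W)$ is the lexicographically first maximizer, and we abbreviate $\rho:=\rho(B, W)\geq 1$ and $\cA:=\cA(B, W)$. Maximality and (\ref{eqn:theta}) give
\begin{align}
  \rho(B-x, W)+\rho(B, W-x) &\leq T\rho,\label{eqn:down}\\
  \rho(B+h, W+12x/\sigma^2) &\leq hT\rho.\label{eqn:up}
\end{align}
The {\em multiplicity} is chosen according to the size of $B$,
\begin{equation}\label{eqn:nu}
  \nu:=\left\{\begin{array}{ll}
    B-2x, & \text{if } B\geq 6x/\sigma,\\
    12x/\sigma^2, & \text{if } B<6x/\sigma.
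  \end{array}\right.
\end{equation}

Now consider a position $j$ and a value $a\in\F$, and write $\xi:=X-\alpha_j$. We define $Z_0, Z_1, \ldots\in\cR$ recursively by
\begin{equation}\label{eqn:Z}
  Y_0-a=\xi Z_0,\qquad Y_i=Z_{i-1}+\xi Z_i\quad(i\geq 1).
\end{equation}
This is an invertible, triangular, affine change of variables over $\K$. Consequently, the monomials in the $Z_i$ of degree at most $B'$ and weight at most $W'$ form another $\K$--basis of $\cP(B', W')$, for any $B'$ and $W'$. We denote their $\F[X]$--span by $\cA_{j, a}(B', W')$. The ring
\begin{equation*}
  \cO_{j, a}:=\F[X][Z_0, Z_1, \ldots]
\end{equation*}
contains $\F[X][Y_0, Y_1, \ldots]$. The polynomials that {\em interpolate through $a$ at position $j$} form the $\F[X]$--module
\begin{equation*}
  \Gamma_j(a):=\cA\cap\left(\xi^\nu\cO_{j, a}+\cI\right)\supseteq\xi^\nu\cA,
\end{equation*}
and the {\em reliability value} of $a$ at position $j$ is
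\begin{equation*}
  v_j(a):=\frac{\dim_\F\bigl(\cA/\Gamma_j(a)\bigr)}{\nu\rho}.
\end{equation*}
Note that $B$, $W$, $\nu$, and all $\Gamma_j(a)$ and $v_j(a)$ are determined by $\cI$. The first lemma justifies the word interpolation.

\begin{lemma}\label{lemma:vanish}
Let $f\in\F[X]$ satisfy $f(\alpha_j)=a$ and $J[f]=0$ for all $J\in\cI$. Then $\xi^\nu$ divides the polynomial $Q[f]$ for every $Q\in\Gamma_j(a)$.
\end{lemma}

\begin{IEEEproof}
Write $f=a+\xi g$ with $g\in\F[X]$. The product rule gives $f^{(i)}=g^{(i-1)}+\xi g^{(i)}$ for $i\geq 1$. Comparing with (\ref{eqn:Z}), we find $Z_i[f]=g^{(i)}$. Thus $P[f]\in\F[X]$ for all $P\in\cO_{j, a}$. If $Q=\xi^\nu P+J$ with $J\in\cI$, then $Q[f]=\xi^\nu P[f]$.
\end{IEEEproof}

The next two lemmas use the following observation. Let $\cS\subseteq\cR$ be a finitely generated $\F[X]$--module whose $\K$--span has dimension $r$ modulo $\cI$. Then $(\cS+\cI)/\cI$ is finitely generated and torsion--free, so it is free of rank $r$. Hence
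\begin{equation}\label{eqn:free}
  \dim_\F\bigl((\cS+\cI)/(\xi^\nu\cS+\cI)\bigr)=\nu r.
\end{equation}

\begin{lemma}\label{lemma:large}
If $B\geq 6x/\sigma$, then $v_j(a)\leq T$ for all $j$ and all $a\in\F$.
\end{lemma}

\begin{IEEEproof}
Put $\cS:=\cA(B-x, W)+\cA_{j, a}(B, W-x)$, which is a submodule of $\cO_{j, a}$. We claim that
\begin{equation}\label{eqn:shift}
  \cA\subseteq\cS+\xi^\nu\cO_{j, a}.
\end{equation}
The module $\cA$ is spanned by the monomials in $Y_0-a, Y_1, Y_2, \ldots$ of degree $b\leq B$ and weight $w\leq W$. Those with $b\leq B-x$ lie in $\cA(B-x, W)$. Let $b>B-x$. By (\ref{eqn:Z}), the monomial is a product of $b$ factors $Z_{i-1}+\xi Z_i$, where $Z_{-1}:=0$. When we expand the product, a term with the factor $\xi^e$ arises by lowering $b-e$ of the indices by one. It has degree $b$ and weight $w-(b-e)$ in the $Z_i$. If $e<\nu=B-2x$, then $b-e>x$ and the term lies in $\cA_{j, a}(B, W-x)$. All other terms lie in $\xi^\nu\cO_{j, a}$. This proves (\ref{eqn:shift}).

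Now $\cA/\Gamma_j(a)$ is the image of $\cA$ in $\cR/(\xi^\nu\cO_{j, a}+\cI)$. By (\ref{eqn:shift}) it is contained in the image of $\cS$, which is a quotient of $(\cS+\cI)/(\xi^\nu\cS+\cI)$. By (\ref{eqn:free}) and (\ref{eqn:down}), its dimension is at most $\nu T\rho$.
\end{IEEEproof}

For small $B$, some values may exceed the threshold, but only boundedly many at each position.

\begin{lemma}\label{lemma:small}
If $B<6x/\sigma$, then for every position $j$ there are fewer than $h$ values $a\in\F$ with $v_j(a)>T$.
\end{lemma}

\begin{IEEEproof}
Let $a_1, \ldots, a_h\in\F$ be distinct. It suffices to show that $\sum_t v_j(a_t)\leq hT$. Consider the backward Taylor sum
\begin{equation*}
  E:=\sum_{i=0}^{\nu-1}(-\xi)^i\,Y_i,
\end{equation*}
which does not depend on any value $a$. Under (\ref{eqn:Z}) it telescopes to $E=a-(-\xi)^\nu Z_{\nu-1}$. Hence $E\equiv a$ modulo $\xi^\nu\cO_{j, a}$, for every $a\in\F$.

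Let $\pi_t$ be the Lagrange polynomial of degree $h-1$ which is $1$ at $a_t$ and $0$ at $a_{t'}$ for $t'\neq t$. Expand $\pi_t(E)$ in powers of $\xi$. The coefficient of $\xi^e$ is a polynomial over $\F$ in the $Y_i$, whose monomials have weight $e$ and degree less than $h$. Let $\phi_t$ be the sum of the terms with $e<\nu$. Then $\phi_t\in\cA(h, \nu)$, and
\begin{equation}\label{eqn:idempotent}
  \phi_{t'}\equiv\left\{\begin{array}{ll}
    1, & t'=t\\
    0, & t'\neq t
  \end{array}\right.
  \quad\text{modulo } \xi^\nu\cO_{j, a_t}.
\end{equation}
With $\cS:=\cA(B+h, W+\nu)$, we have the $\F$--linear map
\begin{gather*}
  \cA^h\longrightarrow(\cS+\cI)/(\xi^\nu\cS+\cI),\\
  (Q_1, \ldots, Q_h)\longmapsto\phi_1Q_1+\cdots+\phi_hQ_h.
\end{gather*}
Suppose that $(Q_1, \ldots, Q_h)$ is in its kernel. Since $\cS\subseteq\cO_{j, a_t}$, (\ref{eqn:idempotent}) gives $Q_t\in\xi^\nu\cO_{j, a_t}+\cI$ for every $t$. The kernel is therefore contained in $\Gamma_j(a_1)\times\cdots\times\Gamma_j(a_h)$. Comparing codimensions and using (\ref{eqn:free}) and (\ref{eqn:up}), we get
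\begin{equation*}
  \nu\rho\sum_{t=1}^h v_j(a_t)\leq\nu\,\rho(B+h, W+\nu)\leq\nu\rho\,hT.
\end{equation*}
This is the required inequality.
\end{IEEEproof}

\section{Threshold Erasing}\label{sec:erasing}

Assume $n\geq 4(M+1)/\sigma$ and put
\begin{equation*}
  \gamma:=\frac{\sigma}{8M},\qquad u:=\lceil\gamma n\rceil\leq\sigma n.
\end{equation*}
For a given multiplicity $\nu$, we use the degree bounds
\begin{equation*}
  D_i:=\lfloor\nu\sigma n/8\rfloor+1+i\,\nu u,\qquad i=0, \ldots, M.
\end{equation*}
They satisfy
\begin{equation}\label{eqn:D}
  \frac{\nu\sigma n}{8}<D_i\leq\frac{\nu\sigma n}{4}+(M+1)\nu\leq\frac{\nu\sigma n}{2}.
\end{equation}

The erasing rule starts with $\cI:=\{0\}$ and empty output lists $\Lhat_j$. As long as $1\notin\cI$, it performs the following {\em round}.
\begin{enumerate}
  \item Determine $B$, $W$, and $\nu$ from $\cI$, and compute $v_j(a)$ for all $j$ and all $a\in L_j$.
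  \item Add to $\Lhat_j$ every $a\in L_j$ with $v_j(a)>T$.
  \item Let $\cG$ be the set of all $Q\in\cA$ that belong to $\Gamma_j(a)$ for every $j$ and every $a\in L_j$ with $v_j(a)\leq T$. For $i=0, \ldots, M$, let $\cI_i$ be the $\K$--span of $\cI$ and of those $Q\in\cG$ whose coefficients all have degree less than $D_i$ in $X$.
  \item Take the smallest $i$ with $\cI_i=\cI_{i+1}$ and replace $\cI$ by $\cI_i$.
\end{enumerate}
A symbol is thus erased if and only if its reliability value is at most $T$ in all rounds.

\begin{lemma}\label{lemma:rounds}
Step 4 is always possible, and the rule stops after at most $M$ rounds.
\end{lemma}

\begin{IEEEproof}
Step 3 involves at most $\ell n$ symbols, and each imposes at most $T\nu\rho$ linear conditions over $\F$. By (\ref{eqn:D}), the total is less than $\rho D_0$. Choose $\rho$ monomials in $\cA$ which are $\K$--linearly independent modulo $\cI$. Their combinations with coefficients of degree less than $D_0$ form an $\F$--space of dimension $\rho D_0$. This space contains a nonzero element of $\cG$, which does not lie in $\cI$. Hence
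\begin{equation*}
  \cI\subsetneq\cI_0\subseteq\cI_1\subseteq\cdots\subseteq\cI_M\subseteq\cP(N, N).
\end{equation*}
The $M+1$ spaces $\cI_i$ have dimensions between $1$ and $M$, so two consecutive ones coincide. Every round increases $\dim_\K\cI$, and $\cI$ contains $1$ at the latest when its dimension is $M$.
\end{IEEEproof}

The reliability values are computed from the input itself, so a random error could conceivably raise its own reliability. Step 4 prevents this. We call the sequence of indices $i$ chosen there the {\em transcript} of the run. There are at most $(M+1)^M$ sequences of length at most $M$ over $\{0, \ldots, M-1\}$. Given such a sequence and a set $U$ of positions, we define the {\em replay} as follows. It runs the rule with the lists $L_j$, $j\in U$, replaced by empty lists, and it uses the prescribed indices in Step 4. It stops when the sequence is exhausted or when $1\in\cI$.

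\begin{lemma}\label{lemma:stable}
Let $U$ be any set of at most $u$ positions. The replay with $U$ and the transcript of the actual run passes through the same spaces $\cI$ as the actual run.
\end{lemma}

\begin{IEEEproof}
Suppose that both enter a round with the same $\cI$. Then they use the same $\cA$, $\nu$, $\Gamma_j(a)$, and $v_j(a)$. Let $\cG'$ and $\cI'_i$ be the objects of Step 3 in the replay. Every $\Gamma_j(a)$ is an $\F[X]$--module containing $(X-\alpha_j)^\nu\cA$, so
\begin{equation*}
  \cG\subseteq\cG'
  \qquad\text{and}\qquad
  \prod_{j\in U}(X-\alpha_j)^\nu\cdot\cG'\subseteq\cG.
\end{equation*}
The product has degree at most $\nu u=D_{i+1}-D_i$ and is a nonzero element of $\K$. It follows that $\cI_i\subseteq\cI'_i\subseteq\cI_{i+1}$. For the index chosen in the actual run we have $\cI_i=\cI_{i+1}$, and thus $\cI'_i=\cI_i$.
\end{IEEEproof}

We can now prove the main theorem.

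\begin{theorem}\label{thm:main}
For every $\sigma>0$ and $\ell\geq 1$ there are constants $C, \gamma>0$ with the following property. Consider any RS code of length $n\geq C$ and dimension $k\geq 2$ over any finite field, and input lists of size at most $\ell$. The erasing rule is deterministic, takes $O(n\log^{O(1)}n)$ field operations for fixed $\sigma$ and $\ell$, and satisfies:
\begin{enumerate}
  \item[(a)] For every input, and for every codeword $f$ that agrees with it in at least $k-1+\sigma n$ positions, there are fewer than $\sigma n$ positions with $f(\alpha_j)\in L_j\setminus\Lhat_j$.
  \item[(b)] Let $L_1, \ldots, L_n$ be independent and let $\eta>0$. Except with probability at most $(C\eta)^{\gamma n}$, there are fewer than $\sigma n$ positions $j$ at which $\Lhat_j$ contains an $\eta$--rare value.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Decreasing $\sigma$ strengthens both statements, so we may assume that $1/\sigma$ is an integer. We take $\gamma$ as above and $C:=Mh\,(2M+2)^{1/\gamma}$, which is at least $4(M+1)/\sigma$. The complexity is treated in Section~\ref{sec:complexity}.

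(a) Suppose that $f(\alpha_j)\in L_j\setminus\Lhat_j$ holds at $\sigma n$ or more positions. We show by induction over the rounds that $J[f]=0$ for all $J\in\cI$. This is a contradiction, because the final $\cI$ contains $1$.

Consider a round and a polynomial $Q\in\cG$ whose coefficients have degree less than $D_M$. By (\ref{eqn:D}),
\begin{equation}\label{eqn:degree}
  \deg Q[f]<\frac{\nu\sigma n}{2}+B(k-1).
\end{equation}
By Lemma~\ref{lemma:vanish} and the induction hypothesis, $Q[f]$ vanishes to order $\nu$ at every $\alpha_j$ with $f(\alpha_j)\in L_j$ and $v_j(f(\alpha_j))\leq T$.

If $B\geq 6x/\sigma$, then by Lemma~\ref{lemma:large} this applies to all positions of agreement. They account for at least $\nu(k-1+\sigma n)$ zeros. By (\ref{eqn:nu}) we have $B=\nu+2x$ and $\nu\geq 4x/\sigma$, so that $B(k-1)\leq\nu(k-1)+\nu\sigma n/2$. Now (\ref{eqn:degree}) forces $Q[f]=0$.

If $B<6x/\sigma$, we use only the positions with $f(\alpha_j)\in L_j\setminus\Lhat_j$, where the reliability value is at most $T$ in every round. They account for at least $\nu\sigma n$ zeros. By (\ref{eqn:nu}) we have $B(k-1)\leq 6xn/\sigma=\nu\sigma n/2$. Again (\ref{eqn:degree}) forces $Q[f]=0$, and the induction is complete.

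(b) We may assume $Mh\eta\leq 1$, since otherwise the bound exceeds $1$. Fix a set $U$ of exactly $u$ positions and a sequence of indices, and consider the replay. For $j\in U$, let $H_j$ be the set of all $a\in\F$ that have $v_j(a)>T$ in some round of the replay. Lemmas~\ref{lemma:large} and \ref{lemma:small} give $|H_j|\leq Mh$.

The sets $H_j$ are functions of the lists outside $U$. Conditioned on these lists, the $L_j$ with $j\in U$ are independent and have their original distributions. Therefore, the event
\begin{equation}\label{eqn:event}
  \forall\,j\in U:\ L_j\cap H_j\text{ contains an $\eta$--rare value}
\end{equation}
has probability at most $(Mh\eta)^u$.

Suppose that at least $\sigma n\geq u$ output lists contain an $\eta$--rare value. Let $U$ consist of $u$ of their positions, and take the transcript of the actual run. By Lemma~\ref{lemma:stable} we have $\Lhat_j=L_j\cap H_j$ for $j\in U$, so (\ref{eqn:event}) holds for this choice. A union bound over all sets $U$ and all sequences bounds the probability by
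\begin{equation*}
  2^n(M+1)^M(Mh\eta)^u\leq(2M+2)^n(Mh\eta)^{\gamma n},
\end{equation*}
which equals $(C\eta)^{\gamma n}$.
\end{IEEEproof}

Part (a) involves no randomness and holds for all codewords simultaneously, even if there are superpolynomially many of them. Part (b) does not refer to a codeword at all. It also needs no independence among the entries of one list, which matters when the lists come from an inner list decoder.

\section{Implementation in Quasi--Linear Time}\label{sec:complexity}

In this section, {\em bounded} means bounded in terms of $\sigma$ and $\ell$. We use the standard facts that products, remainders, and extended greatest common divisors in $\F[X]$ take quasi--linear time, as does simultaneous reduction modulo $n$ polynomials of bounded degree \cite{gathen_gerhard:2013}. For a matrix of bounded size over $\F[X]$, a bounded number of such operations yields its rank, and its Hermite form together with a unimodular transformation. The degrees grow by at most a bounded factor. A row reduced form of a nonsingular matrix of bounded size can also be found in quasi--linear time \cite{alekhnovich:2005}. By Lemma~\ref{lemma:rounds}, it suffices to consider one round.

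We identify $\cA(N, N)$ with $\F[X]^M$. The space $\cI$ is stored as a $\K$--basis of $r\leq M$ vectors that were found in Step 3 of earlier rounds. By (\ref{eqn:D}), their degrees are $O(n)$. The test whether $1\in\cI$ and the choice of $(B, W)$ amount to a bounded number of rank computations.

Next, we compute a basis of $\cI^\circ:=\cI\cap\F[X]^M$. Unimodular column operations bring the $r\times M$ basis matrix of $\cI$ into a form whose last $M-r$ columns are zero. The first $r$ rows of the inverse transformation are then a basis of $\cI^\circ$. We reduce this basis modulo $(X-\alpha_j)^{\nu+2N}$ for all $j$.

Fix $j$ and $a\in L_j$. If $Q\in\cA$ and $Q-\xi^\nu P\in\cI$ with $P\in\cO_{j, a}$, then $P$ lies in $\cO_{j, a}\cap\cP(N, N)=\cA_{j, a}(N, N)$. By (\ref{eqn:Z}), $\xi^{i+1}Z_i$ has coefficients in $\F[X]$, so that
\begin{equation*}
  \xi^{2N}\cA_{j, a}(N, N)\subseteq\F[X]^M\subseteq\cA_{j, a}(N, N).
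\end{equation*}
Hence $Q\in\Gamma_j(a)$ if and only if
\begin{equation*}
  \xi^{2N}Q\in\xi^{\nu+2N}\cA_{j, a}(N, N)+\cI^\circ.
\end{equation*}
The module on the right lies in $\F[X]^M$ and contains $\xi^{\nu+2N}\F[X]^M$. Thus $\Gamma_j(a)$ and $v_j(a)$ are obtained by linear algebra of bounded size modulo $\xi^{\nu+2N}$. This settles Steps 1 and 2.

For Step 3, we intersect the local modules along a balanced binary tree over the positions. The module at a node with position set $V$ contains $\prod_{j\in V}(X-\alpha_j)^\nu\cA$. Its Hermite basis therefore has degree at most $\nu|V|$. If $G_1$ and $G_2$ are the bases at the two children, it is the lower right block of the Hermite form of $\left(\begin{smallmatrix}G_1 & G_1\\ G_2 & 0\end{smallmatrix}\right)$. Each of the $O(\log n)$ levels takes quasi--linear time. At the root, we compute a row reduced basis of $\cG$. By the predictable degree property, its rows of degree less than $D_i$ have the same $\K$--span as all elements of $\cG$ of degree less than $D_i$. Step 4 is again a bounded number of rank computations. This completes the proof of Theorem~\ref{thm:main}.

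\section{Consequences -- Random Errors Can Be Counted as Erasures}\label{sec:consequences}

We return to hard decisions with independent received symbols, as described in Section~\ref{sec:model}. In all corollaries, $n\geq C$, and the constants $C$ and $\gamma$ depend only on $\sigma$. The first one treats the subsequent decoder as a black box.

\begin{corollary}\label{cor:any}
Consider any decoder or list decoder for the RS code which handles every pattern of at most $\varepsilon^*$ errors and at most $\tau^*$ erasures. Outside an event of probability at most $(C\eta)^{\gamma n}$, the erasing rule and one call of this decoder handle the received word whenever at least $k-1+\sigma n$ of its symbols are correct and
\begin{equation*}
  \varepsilon+\sigma n\leq\varepsilon^*,\qquad\tau+\omega+\sigma n\leq\tau^*.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Suppose that the rule erases $e$ of the arbitrary errors. By Theorem~\ref{thm:main}, the resulting word has at most $\varepsilon-e+\sigma n$ errors and at most $\tau+\omega+e+\sigma n$ erasures. If there are more than $\tau^*$ erasures, we fill the surplus with zeros. This creates at most $e$ new errors.
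\end{IEEEproof}

Conversely, a receiver can always fill its erasures with independent uniform symbols. Random errors can therefore never be cheaper than erasures, and up to the slack the two have exactly the same price. For the two decoders compared in \cite{senger:2011}, we obtain the following capabilities.

\begin{corollary}\label{cor:GS}
Apply the erasing rule with slack $\sigma/2$. Outside an event of probability at most $(C\eta)^{\gamma n}$, one GS trial with any multiplicity $\mu>1/\sigma$ returns a list containing the transmitted codeword whenever
\begin{equation}\label{eqn:GS}
  \varepsilon\leq\eGS(\tau+\omega)-\sigma n,
\end{equation}
and one BMD trial returns the transmitted codeword whenever
\begin{equation}\label{eqn:BMD}
  2\varepsilon+\omega+\tau\leq d-1-\sigma n.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $c:=n-\tau-\omega-\varepsilon$ be the number of correct symbols. The two conditions read
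\begin{equation*}
  c\geq\sqrt{(k-1)(c+\varepsilon)}+\sigma n
  \quad\text{and}\quad
  c-\varepsilon\geq k+\sigma n.
\end{equation*}
Each of them implies $c\geq k-1+\sigma n$. By Theorem~\ref{thm:main}, erasing leaves $c'\geq c-\sigma n/2$ correct symbols and $e'\leq\varepsilon+\sigma n/2$ wrong ones. Under (\ref{eqn:BMD}) we get $c'-e'\geq k$, which is the condition for BMD decoding.

The function $t\mapsto t-\sqrt{(k-1)(t+\varepsilon+\sigma n/2)}$ increases for $t\geq k-1$. Comparing its values at $c'$ and at $c-\sigma n/2$, we get from (\ref{eqn:GS}) that
\begin{equation*}
  c'\geq\sqrt{(k-1)(c'+e')}+\frac{\sigma n}{2}.
\end{equation*}
GS decoding with multiplicity $\mu$ succeeds if $c'$ exceeds $\sqrt{(k-1)(c'+e')(1+1/\mu)}$ \cite{guruswami_sudan:1999, koetter_vardy:2003}. This quantity is at most $\sqrt{(k-1)(c'+e')}+n/(2\mu)$, so $\mu>1/\sigma$ suffices.
\end{IEEEproof}

Condition (\ref{eqn:BMD}) is optimal up to the slack. If $2\varepsilon+\omega+\tau\geq d$, unique decoding is impossible in general even when the positions of the random errors are revealed, cf.\ \cite[Proposition I.11]{bcdz:2025}. Any improvement of (\ref{eqn:GS}) by a constant fraction of $n$ would, by filling in erasures, give an equally efficient randomized algorithm for worst--case list decoding beyond the GS radius.

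Table~\ref{tab:capability} evaluates the conditions for $\tau=0$, $n\rightarrow\infty$, and $\sigma\rightarrow 0$. The rate is $144/255$, as in the example of \cite{senger:2011}. The entries are limits for long codes and say nothing about length $255$.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{c|c|c|c}
$\varepsilon/n$ & GS alone & erasing, then BMD & erasing, then GS\\
\hline\hline
$0.05$ & $0.199$ & $0.335$ & $0.339$\\
$0.10$ & $0.149$ & $0.235$ & $0.249$\\
$0.15$ & $0.099$ & $0.135$ & $0.162$\\
$0.20$ & $0.049$ & $0.035$ & $0.079$
\end{tabular}
\end{center}
\caption{Guaranteed fraction $\omega/n$ of random errors on top of $\varepsilon$ arbitrary errors, for long codes of rate $144/255$.}
\label{tab:capability}
\end{table}

Finally, consider a concatenated code with an outer RS code over $\F_{2^m}$. The inner code is any binary code with $2^m$ words, length $\nin$, and minimum distance $\din$, for instance a tailbiting convolutional code. Transmission is over a {\em binary symmetric channel (BSC)} with crossover probability $p$. Let $\Pin$ be the maximal error probability of inner {\em Maximum Likelihood (ML)} decoding, and let $\beta:=2\sqrt{p(1-p)}$. In addition, a jammer who knows the transmitted codeword but not the BSC noise may replace up to $t$ inner received words by words of its choice.

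\begin{corollary}\label{cor:conc}
Let $0\leq w\leq n$ satisfy $t\leq\eGS(w)-\sigma n$. Inner ML decoding, the erasing rule, and one outer GS trial produce a list which misses the transmitted codeword with probability
\begin{equation*}
  P_e\leq\Pr\left(\mathrm{Bin}(n, \Pin)>w\right)+\left(C\beta^{\din}\right)^{\gamma n}.
\end{equation*}
The same bound holds for one outer BMD trial if instead $2t+w\leq d-1-\sigma n$.
\end{corollary}

\begin{IEEEproof}
Given the transmitted codeword and the choices of the jammer, the outer received symbols are independent. At a position which is not jammed, the Bhattacharyya bound shows that each wrong symbol has probability at most $\eta:=\beta^{\din}$. All errors at these positions are therefore random, and their number is stochastically dominated by a binomial variable $\mathrm{Bin}(n, \Pin)$. We may assume $\eta<1$, so the at most $t$ jammed errors are arbitrary. Since $\eGS$ is decreasing on the interval where it is positive, Corollary~\ref{cor:GS} applies whenever $\omega\leq w$.
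\end{IEEEproof}

For $t=0$ and $\Pin\leq\exp(-E_0(\Rin)\nin)$, where $E_0(\Rin)$ is the exponent of the inner code, the first term is at most
\begin{equation*}
  2^n\exp\left(-E_0(\Rin)(d-1-\sigma n)\nin\right).
\end{equation*}
For long inner codes and up to the slack, this is the exponent which \cite{senger:2011} approaches as the number of trials tends to infinity. Here it results from one outer trial without any reliability information from the inner decoder. The second term, however, is negligible only if $E_0(\Rin)\nin$ is small compared with $\gamma\din\ln(1/\beta)$. We therefore claim this exponent only when $\din$ is proportional to $\nin$ and $\Rin$ is close enough to capacity for this to hold.

\section{Conclusions}\label{sec:conclusions}

A long RS code supplies its own reliability information. We gave a deterministic, quasi--linear time threshold rule which works over every finite field. It keeps almost all symbols of every codeword whose agreement exceeds the dimension by $\sigma n$. For independent positions, it erases almost all sufficiently rare symbols with high probability, whatever the other symbols are. Up to the slack, decoding with random and arbitrary errors is thus equivalent to decoding with erasures and arbitrary errors, and the tradeoff factor of random errors is $\lambda=1$ for every decoder.

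Three limitations remain. The dimension $M$ in our proof is doubly exponential in a power of $1/\sigma$, so the rule is of no use at practical lengths. The exponent $\gamma$ of the failure probability is positive but tiny. Finally, we do not know whether an efficient decoder in characteristic two can achieve (\ref{eqn:BMD}) against an adversary who chooses the arbitrary errors after seeing the random ones.

\begin{thebibliography}{18}

\bibitem{forney:1966}
G.~D. Forney, ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~12, pp. 125--131, 1966.

\bibitem{blokh_zyablov:1982}
E.~L. Blokh and V.~V. Zyablov, \emph{Linear Concatenated Codes}. Nauka, 1982, in Russian.

\bibitem{guruswami_sudan:1999}
V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, no.~6, pp. 1757--1767, 1999.

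\bibitem{senger:2011}
C.~Senger, V.~R. Sidorenko, M.~Bossert, and V.~V. Zyablov, ``Optimal threshold-based multi-trial error/erasure decoding with the Guruswami--Sudan algorithm,'' arXiv:1104.3419, 2011.

\bibitem{bcpzz:2026}
J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{jeronimo:2026}
F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.

\bibitem{hks:2026}
P.~Harsha, M.~Kumar, and R.~Saptharishi, ``Reed--Solomon codes at capacity: Algorithmic list-decoding and proximity gaps,'' arXiv:2610.08610, 2026.

\bibitem{zhu:2026}
M.~Zhu, ``Superpolynomial lists for Reed--Solomon codes over binary extension fields,'' arXiv:2610.15815, 2026.

\bibitem{agg:2026}
O.~Alrabiah, R.~Goyal, and V.~Guruswami, ``Combinatorial limitations of list-decoding Reed--Solomon codes,'' arXiv:2611.07607, 2026.

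\bibitem{bky:2003}
D.~Bleichenbacher, A.~Kiayias, and M.~Yung, ``Decoding of interleaved Reed Solomon codes over noisy data,'' in \emph{Proc. ICALP}, 2003, pp. 97--108.

\bibitem{coppersmith_sudan:2003}
D.~Coppersmith and M.~Sudan, ``Reconstructing curves in three (and higher) dimensional space from noisy data,'' in \emph{Proc. ACM Symp. on Theory of Computing}, 2003, pp. 136--142.

\bibitem{ssb:2009}
G.~Schmidt, V.~R. Sidorenko, and M.~Bossert, ``Collaborative decoding of interleaved Reed--Solomon codes and concatenated code designs,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~7, pp. 2991--3012, 2009.

\bibitem{bcdz:2025}
J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang, ``Unique decoding of Reed--Solomon and related codes for semi-adversarial errors,'' arXiv:2504.10399, 2025.

\bibitem{rudra_uurtamo:2010}
A.~Rudra and S.~Uurtamo, ``Two theorems on list decoding,'' in \emph{Proc. APPROX--RANDOM}, 2010, pp. 696--709.

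\bibitem{littlestone_warmuth:1986}
N.~Littlestone and M.~K. Warmuth, ``Relating data compression and learnability,'' Technical report, University of California, Santa Cruz, 1986.

\bibitem{gathen_gerhard:2013}
J.~von~zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd~ed. Cambridge University Press, 2013.

\bibitem{alekhnovich:2005}
M.~Alekhnovich, ``Linear Diophantine equations over polynomials and soft decoding of Reed--Solomon codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, no.~7, pp. 2257--2265, 2005.

\bibitem{koetter_vardy:2003}
R.~Koetter and A.~Vardy, ``Algebraic soft-decision decoding of Reed--Solomon codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, no.~11, pp. 2809--2825, 2003.

\end{thebibliography}
\end{document}
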